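# The detection threshold, up to a logarithm, of an arbitrary difference between two Gaussian covariance matrices

Claude

*Autonomous unpublished manuscript*

**Abstract:** Tests for the equality of two high-dimensional covariance matrices are usually designed for dense differences, sparse differences, or mixtures of these. We consider an arbitrary difference $\Delta$, specified up to a relabelling of the $p$ variables, with or without changes of their signs. For Gaussian populations with bounded spectra, we give an explicit norm $\mathcal N$ such that $C\log p/\mathcal N(\Delta)^2$ observations per sample suffice for detection. When $p=O(n)$, where $n$ is the smaller sample size, no test has appreciable power if $n\le c/\mathcal N(\Delta)^2$, even at a known well-conditioned baseline. If sign changes are allowed, this lower bound holds without any restriction on $p/n$, provided that $\|\Delta\|_F$ or $\|\Delta\|\log\log p$ is below a constant. The norm is built from the densest principal submatrices of $\Delta$ and $\Delta^2$, the diagonal of $\Delta$ and its row sums. For large classes of differences we also remove the logarithmic gap. The tests use the pattern of $\Delta$ and are not computationally efficient in general. The main tool is an exponential inequality for the overlap of a matrix with a random relabelling of itself.

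**MSC2020 subject classifications:** Primary 62H15, 62C20; secondary 60E15.

**Keywords and phrases:** Detection boundary, high-dimensional covariance matrices, planted structures, random permutations.

## 1. Introduction

A basic question about the comparison of two covariance matrices is which differences can be found from a given amount of data. For $k=1,2$, suppose that $N_k$ independent observations are drawn from $N_p(\mu_k,\Sigma_k)$, and number the samples so that $n=N_1\le N_2$. The hypotheses are

$$H_0:\Sigma_1=\Sigma_2\quad\text{versus}\quad H_1:\Sigma_1\ne\Sigma_2. \tag{1.1}$$

Write $\Delta=\Sigma_1-\Sigma_2$. For large $p$, the question has been answered one family of alternatives at a time, often in the one-sample version of (1.1). Dense differences are studied in [17, 6], sparse differences in [5, 9, 7], sparse spikes in [3] and correlated groups of variables in [2]. Since the family is rarely known, several authors combine statistics [21, 22]. Zou, Lin, Zheng and Tian [23] combine three: a difference statistic $T_d$, a ratio statistic $T_r$ and an entrywise maximum $T_x$. They exhibit alternatives on which each is useful, and examine mixtures of dense and sparse differences by simulation. Their work raises the question of what else could make a difference detectable, and whether the list of such features ever ends.

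To make this precise, note that all three statistics are unchanged when the variables are relabelled or their signs are reversed. The natural benchmark for any such procedure is the best test that knows $\Delta$ up to these operations. We determine the sample size required by this benchmark.

The closest earlier work concerns planted structures in independent noise. General bounds for combinatorial testing problems were given in [1], and sharp rates for a planted submatrix in [4, 16]. Elimelech and Huleihel [11] treat an arbitrary unweighted graph planted in a random graph. When the signal per edge is of constant order, they describe the threshold by the number of edges, the maximum degree and the maximum subgraph density. For weaker signals their bounds are tight for many families, but not in general. A covariance difference has entries of arbitrary signs and sizes, typically far below the noise level. We know of no earlier result that covers all such patterns.

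Our results, all for Gaussian populations, are as follows. (1) We construct a norm $\mathcal N$ such that, under a bound on the spectra, every $\Delta$ is detectable when $n\mathcal N(\Delta)^2\ge C\log p$. If $p=O(n)$, every $\Delta$ with $n\mathcal N(\Delta)^2\le c$ is undetectable. With sign changes and a small-norm condition on $\Delta$, the latter holds for all $p$. (2) We prove an inequality of Hanson–Wright type [15] for random permutations, with no logarithmic loss. (3) We obtain thresholds up to constants for two large classes of differences. We also show that two differences whose entries have the same absolute values can have thresholds that differ by a power of $p$. Thus no classification into dense and sparse alternatives determines the threshold.

Section 2 states the main theorems and describes the tests. Section 3 applies them to three sets of alternatives and to mixtures. Proofs are in the Appendix.

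## 2. Main results

We write $\|A\|$ and $\|A\|_F$ for the spectral and Frobenius norms, $\|A\|_4=\{\operatorname{tr}(A^TA)^2\}^{1/4}$, and $\langle A,B\rangle=\operatorname{tr}(A^TB)$. The vector of diagonal entries of $A$ is $d(A)$. The coordinate projection onto $S\subset[p]=\{1,\dots,p\}$ is $P_S$, and $h=p^{-1/2}(1,\dots,1)^T$.

Let $G$ be either the group $\mathfrak S_p$ of permutation matrices or the group $\mathfrak B_p$ of signed permutation matrices. Put $A^g=g^TAg$. For a symmetric matrix $\Delta$, consider the alternative

$$H_1(\Delta):\ \Sigma_1-\Sigma_2=\Delta^g\ \text{ for some }g\in G .$$

Fix $\eta\in(0,1/3)$, $\kappa\ge2$ and $\gamma\ge1$. We use two assumptions, the second only for lower bounds.

- **Assumption A.** The two samples are independent and Gaussian, $3\le n=N_1\le N_2$, and $p\ge16$.
- **Assumption B.** Either (B1) $p\le\gamma n$; or (B2) $G=\mathfrak B_p$ and $\min\{\|\Delta\|_F,\ \|\Delta\|\log\log p\}\le c_*/\kappa$, where $c_*$ is a sufficiently small absolute constant.

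We call $\Delta$ *detectable* if some test of $H_0$ against $H_1(\Delta)$ has both error probabilities at most $\eta$, for all means and all covariance matrices of spectral norm at most $\kappa$.

We call $\Delta$ *undetectable* if, for every $\Sigma\succeq\kappa^{-1}I$, the matrices $\Sigma+\Delta^g$ are positive definite and every test $\phi$ satisfies

$$\min_{g\in G}\mathrm E_{\Sigma+\Delta^g,\,\Sigma}\,\phi\le \mathrm E_{\Sigma,\Sigma}\,\phi+\eta$$

at zero means. Here $\phi$ may depend on both $\Sigma$ and $\Delta$.

### 2.1. The detection threshold

For a real $p\times p$ matrix $A$ and $v\in\mathbb R^p$, define

$$a(A)=\max_{S\ne\emptyset}\frac{\|P_SAP_S\|_F}{|S|^{1/2}},\qquad b(A)=\max_{S\neq\emptyset}\frac{\|AP_S\|_4}{(p|S|)^{1/4}},$$

$$\nu(v)=\max\{\|v\|_\infty,\ p^{-1/4}\|v\|,\ |h^Tv|\}.$$

These are norms, and $b(A)^2=a(A^TA)/\sqrt p$. For symmetric $A$, set $\mathcal N^\pm(A)=\max\{a(A),b(A),\nu(d(A))\}$ and

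$$\mathcal N(A)=\begin{cases}\mathcal N^\pm(A),&G=\mathfrak B_p,\\ \max\{\mathcal N^\pm(A),\nu(Ah)\},&G=\mathfrak S_p.\end{cases}$$

**Theorem 2.1.** *There are constants $C=C(\eta,\kappa)$ and $c=c(\eta,\kappa,\gamma)>0$ such that, under Assumption A, the following hold for both groups and every symmetric $\Delta$.*

(I) *If $n\,\mathcal N(\Delta)^2\ge C\log p$, then $\Delta$ is detectable.*

(II) *If Assumption B holds and $n\,\mathcal N(\Delta)^2\le c$, then $\Delta$ is undetectable.*

**Remark 2.1.** Both ends of the gap occur. For $\Delta\propto I$ no logarithm is needed (Theorem 2.4). For a single off-diagonal pair the full factor $\log p$ is needed (Proposition 3.1).

**Remark 2.2.** The norm is easy to approximate by greedy peeling [8]. Starting from $S=[p]$, repeatedly delete an index $i\in S$ that minimizes $\sum_{j\in S}A_{ij}^2$, and let $\omega$ be the largest minimum encountered. For symmetric $A$, averaging over rows gives $\omega\le a(A)^2$. Charging each entry to whichever of its two indices is deleted first gives $a(A)^2\le2\omega$. Applying this to $\Delta$ and $\Delta^2$ yields $\mathcal N(\Delta)^2$ within a factor 2 in $O(p^3)$ operations.

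**Remark 2.3.** The choice $S=[p]$ in $a(\Delta)$ gives the quantity targeted by $T_d$, and $|S|\le2$ gives the one targeted by $T_x$. The term $h^Td(\Delta)=p^{-1/2}\operatorname{tr}\Delta$ accounts for the proportional alternatives on which $T_r$ succeeds in [23]. The theorem completes this list with blocks of intermediate size, blocks of $\Delta^2$, the length of the diagonal and, when signs are meaningful, the row sums.

### 2.2. An exponential inequality for the overlap

We prove the lower bound for a scale of norms that trades $a(\Delta)$ against the other terms. For $\lambda\ge1$, let

$$\nu_\lambda(v)=\max\{\lambda^{-1/2}\|v\|_\infty,\ e^{\lambda-1}p^{-1/4}\|v\|,\ |h^Tv|\},$$

$$\mathcal N_\lambda^\pm(A)=\max\{\lambda^{-1/2}a(A),\ e^{\lambda-1}p^{-1/2}\|A\|_F,\ e^{\lambda-1}b(A),\ \nu_\lambda(d(A))\}.$$

Put $\mathcal N_\lambda=\mathcal N^\pm_\lambda$ for $\mathfrak B_p$, and $\mathcal N_\lambda(A)=\max\{\mathcal N^\pm_\lambda(A),\nu_\lambda(Ah)\}$ for $\mathfrak S_p$. Since $p^{-1/2}\|A\|_F\le a(A)$, we have $\mathcal N_1=\mathcal N$.

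**Theorem 2.2.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $p\ge16$ and $1\le\lambda\le1+\frac14\log p$, and let $g$ be uniform on $G$. For every symmetric $A$ with $\mathcal N_\lambda(A)\le c_0$,*

$$\log \mathrm E\exp\langle A,A^g\rangle\le C_0\,\mathcal N_\lambda(A)^2 .$$

**Theorem 2.3.** *There is $c=c(\eta,\kappa,\gamma)>0$ such that, under Assumptions A–B, $\Delta$ is undetectable whenever $n\,\mathcal N_\lambda(\Delta)^2\le c$ for some $\lambda\in[1,1+\frac14\log p]$.*

**Remark 2.4.** The overlap resembles a $U$-statistic of order two. The general inequality of [12] has tails of the form $\exp(-ct^{1/2})$, which are too heavy to give Theorem 2.2. Permutation mixtures indexed by vectors are treated in [14]. When $A$ is a multiple of an adjacency matrix, the expectation in Theorem 2.2 is the second moment studied in [11], so the theorem also applies to that problem.

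### 2.3. Three test procedures

Let $m=\lfloor(n-1)/2\rfloor$. Orthonormal contrasts remove the means and give independent vectors $x_1,\dots,x_{2m}\sim N(0,\Sigma_1)$ and $y_1,\dots,y_{2m}\sim N(0,\Sigma_2)$. Define

$$Y=\frac{\sqrt n}{m}\sum_{i=1}^m(x_ix_i^T-y_iy_i^T),$$

and define $Y'$ in the same way from the remaining $m$ pairs. Put $\Theta=\sqrt n\,\Delta$.

**Test 1:** Let $M=P_S\Theta P_S$, where $S$ attains $a(\Theta)$. Reject when

$$\max_{g\in G}\langle Y,M^g\rangle>\tfrac12\langle\Theta,M\rangle .$$

For $G=\mathfrak S_p$ there is also a *row version*, with $M=\frac12(\Theta h)_i(e_ih^T+he_i^T)$ and $i$ attaining $\|\Theta h\|_\infty$.

**Test 2:** Let $W=P_S\Theta^2P_S$, where $S$ attains $b(\Theta)$. Reject when

$$\max_{g\in G}\operatorname{tr}(W^gYY')>\tfrac12\|W\|_F^2 .$$

**Test 3:** Let $v(A)=d(A)$; for $G=\mathfrak S_p$ we may also take $v(A)=Ah$. Let $q(A,A')$ be one of the $G$-invariant forms

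$$\langle A,A'\rangle,\qquad v(A)^Tv(A'),\qquad \{h^Tv(A)\}\{h^Tv(A')\},$$

and let $r_q$ be $p^2$, $p$ or $1$, respectively. Reject when $q(Y,Y')>\frac12q(\Theta,\Theta)$.

**Theorem 2.4.** *Under Assumption A, there is $C=C(\eta,\kappa)$ such that $\Delta$ is detectable*

- *by Test 1 if $na(\Delta)^2\ge C\log p$, and by its row version if $n\|\Delta h\|_\infty^2\ge C\log p$;*
- *by Test 2 if $nb(\Delta)^2\ge C\log p$;*
- *by Test 3 if $nq(\Delta,\Delta)\ge C\sqrt{r_q}$.*

These tests depend on the orbit of $\Delta$, and the first two may take exponential time. Their purpose is to locate the threshold.

## 3. Power analysis

In Sections 3.1–3.3 we take $G=\mathfrak B_p$. Assumption A is in force, and every claim of undetectability also assumes B. For a fixed $\delta\in(0,1)$, consider the following sets of symmetric matrices:

$$\begin{aligned}
\Pi_1&=\{\Delta:\ \max(p^{-1/2}\|\Delta\|_F,\ b(\Delta),\ p^{-1/4}\|d(\Delta)\|)\le p^{-\delta}a(\Delta)\},\\
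\Pi_2&=\{\Delta:\ d(\Delta)=0,\ \text{exactly $k$ rows are nonzero, and they have equal length}\},\\
\Pi_3&=\left\{\Delta=t\begin{pmatrix}0&H&0\\H^T&0&0\\0&0&0\end{pmatrix}:\ t\ne0\right\}.
\end{aligned}$$

In $\Pi_3$, the numbers $r\le k\le l$ are powers of two with $p/4<l\le p/2$. The $k\times l$ matrix $H$ consists of $r$ distinct rows of an $l\times l$ Hadamard matrix, each repeated $k/r$ times.

### 3.1. Power analysis in the localized alternative set $\Pi_1$

**Proposition 3.1.** *For $\Delta\in\Pi_1$, let*

$$\mathcal M(\Delta)=\max\{a(\Delta)^2/\log p,\ (\operatorname{tr}\Delta)^2/p\}.$$

*Then $\Delta$ is detectable if $n\mathcal M(\Delta)\ge C$ and undetectable if $n\mathcal M(\Delta)\le c$, where $c$ also depends on $\delta$. The set $\Pi_1$ contains every difference with at most $p^{1/2-2\delta}$ nonzero rows.*

### 3.2. Power analysis in the balanced alternative set $\Pi_2$

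**Proposition 3.2.** *Every $\Delta\in\Pi_2$ is undetectable if $n\|\Delta\|_F^2\le ck\log(ep/k)$, and detectable if $n\|\Delta\|_F^2\ge C\min\{k\log p,\ p\}$.*

The bounds agree in order when $k\le p^{1-\delta}$ or $k\ge\delta p$. The orders $\log p$, $k\log(ep/k)$ and $p$ are those of the lower bounds in [5], [3] and [6], which were obtained from particular configurations. The proposition shows that they hold for every balanced pattern, whatever its graph, weights and signs.

### 3.3. Power analysis in the hub alternative set $\Pi_3$

**Proposition 3.3.** *For $\Delta\in\Pi_3$, up to absolute constants,*

$$\mathcal N(\Delta)^2\asymp\frac{\|\Delta\|_F^2}{\min\{p,\sqrt{pkr}\}}.$$

Take $k\asymp\sqrt p$ and $p\le\gamma n$. Up to a factor $\log p$, the critical value of $n\|\Delta\|_F^2$ is $p^{3/4}$ for $r=1$ and $p$ for $r=k$. The absolute values of the entries do not depend on $r$. Hence the weighted analogues of edge count, maximum degree and subgraph density cannot determine the threshold, and the term $b(\Delta)$ cannot be dropped.

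### 3.4. Power analysis for mixtures

**Proposition 3.4.** *Let $G$ be either group. Suppose that Assumptions A–B hold for $\Delta=\Delta_1+\dots+\Delta_J$ and that $\Delta$ is not undetectable at sample size $n$. Then some $\Delta_j$ is detectable whenever both samples have size at least $CJ^2n\log p$.*

In particular, up to the logarithm, a mixture of a dense and a sparse difference can be detected only if one of its two parts can.

## Appendix

Section A.1 collects standard facts and outlines the argument. Section A.2 proves the theorems and propositions, using the lemmas of Section A.3. Constants $c,C$ may change from line to line. They are absolute in Sections A.1 and A.3 and in the proof of Theorem 2.2.

### A.1. Preparatory works

We use the following known results.

**(F1) Triangular truncation** (Macaev's theorem; see [13, 10]). If $\mathcal TX$ is the strictly lower triangular part of a square matrix $X$, then $\|\mathcal TX\|_4\le C\|X\|_4$.

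**(F2) Paving** [18]. There is an absolute constant $r_0$ such that, for every symmetric $A$ with zero diagonal, the indices can be partitioned into at most $r_0$ sets $S$ with $\|P_SAP_S\|\le\|A\|/2$.

**(F3) Gaussian bounds** (Chevet's inequality, Gaussian concentration and Bernstein's inequality; see [20]). Let $Z$ be a standard Gaussian matrix with $q$ rows, let $X$ be fixed and let $t\ge1$. With probability at least $1-2e^{-t}$,

$$\|ZX\|_F\le C(\sqrt q\|X\|_F+\sqrt t\|X\|),\qquad \|ZX\|\le C\{\|X\|_F+(\sqrt q+\sqrt t)\|X\|\}.$$

For independent standard normal $z_j$, the sum $\sum_jw_j(z_j^2-1)$ exceeds $C(\sqrt t\|w\|+t\|w\|_\infty)$ with probability at most $e^{-t}$.

**(F4) Second moments** (see, for example, [6]). Let $\Xi$ be a random symmetric matrix with $\|\Xi\|\le1/2$, and let $\Xi'$ be an independent copy. The chi-square divergence of $\mathrm E\,N(0,I+\Xi)^{\otimes n}$ from $N(0,I)^{\otimes n}$ satisfies

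$$1+\chi^2=\mathrm E\det(I-\Xi\Xi')^{-n/2}.$$

The total variation distance is at most $\frac12\sqrt{\chi^2}$, and neither quantity increases under a Markov kernel.

For a finite group acting orthogonally on a Euclidean space, with $g$ uniform, put

$$F(x)=\log\mathrm E\exp\langle x,g\cdot x\rangle .$$

The action on matrices, which need not be symmetric, is by conjugation. We write $F^\pm$ when the group consists of signed permutations and $F^{\mathfrak S}$ when it consists of permutations.

Call a $p\times p$ matrix *admissible* if it is strictly lower triangular for some ordering of the indices and is supported on $J\times J$ for a set $J$ with $|J|\le4p/5$.

**Skeleton of the lower bound.** The function $F$ is convex (Lemma A.1), so $A$ may be split into its diagonal and admissible matrices $L$ with short rows (Lemmas A.2 and A.3). For such $L$, the overlap is a martingale with bounded increments. Its predictable variance is bounded by another overlap, that of $B=L^TL/\sqrt p$ (Lemma A.5). The norm of $B$ is at most a constant times the square of the norm of $A$ (Lemma A.4). The resulting inequality therefore closes on itself.

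### A.2. Proofs of the theorems and propositions

*The Proof of Theorem 2.2.*

**Step 1: signed permutations.** This step is valid for all $p\ge8$ and all $\lambda\ge1$. Suppose that $\mathcal N_\lambda^\pm(A)\le\varepsilon$, where $\varepsilon$ is below a small absolute constant. By Lemma A.3,

$$A=D+\sum_{r=1}^3(L_r+L_r^T),\qquad D=\operatorname{Diag}d(A).$$

Let $L=tL_r$ with $0\le t\le14$. Let $\mu$ be the largest squared row length of $L$, and put $B=L^TL/\sqrt p$. Lemmas A.3 and A.4 give

$$\mu\le392\lambda\varepsilon^2\le\lambda/6,\qquad \mathcal N^\pm(B)\le Ce^{-2\lambda}\varepsilon^2 .$$

Hence, for an absolute constant $C_1$,

$$\mathcal N^\pm(8e^{6\mu}B)\le C_1\varepsilon^2. \tag{A.1}$$

Define $\Phi(\varepsilon)=\sup\{F^\pm(X):X=X^T,\ \mathcal N^\pm(X)\le\varepsilon\}$. This function is nondecreasing. It is finite because $F^\pm(X)\le\|X\|_F^2\le p\varepsilon^2$.

Signed permutations act on diagonal matrices as permutations act on vectors, and $F^\pm(L^T)=F^\pm(L)$. Apply convexity to the seven summands of $A$, and then use Lemmas A.2 and A.5 and (A.1). After enlarging $C_1$, we obtain

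$$F^\pm(A)\le\frac17F^\pm(7D)+\frac27\sum_{r=1}^3F^\pm(7L_r)\le C_1\varepsilon^2+\frac12\Phi(C_1\varepsilon^2). \tag{A.2}$$

Assume also that $\varepsilon\le1/C_1$. Taking $\lambda=1$ and the supremum over $A$ gives $\Phi(\varepsilon)\le C_1\varepsilon^2+\frac12\Phi(\varepsilon)$, so $\Phi(\varepsilon)\le2C_1\varepsilon^2$. Substituting this in (A.2) gives $F^\pm(A)\le2C_1\varepsilon^2$ for every $\lambda$.

**Step 2: permutations.** Let $\varepsilon=\mathcal N_\lambda(A)$ be small. Put $z=Ah-p^{-1/2}d(A)$ and

$$w=\frac{1}{1-2/p}\Big(z-\frac{h^Tz}{2-2/p}\,h\Big),\qquad d'=d(A)-2p^{-1/2}w .$$

Direct substitution shows that

$$A^0=A-\operatorname{Diag}d'-wh^T-hw^T$$

has zero diagonal and satisfies $A^0h=0$. The upper bound on $\lambda$ gives $\nu_\lambda(h)=1$, so $\nu_\lambda(w)+\nu_\lambda(d')\le C\varepsilon$. Also $F^{\mathfrak S}(wh^T)=F^{\mathfrak S}(hw^T)=F^{\mathfrak S}(w)$. By convexity and Lemma A.2, it suffices to show that $F^{\mathfrak S}(4A^0)\le C\varepsilon^2$.

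Let $Q$ be the random $p\times p'$ matching matrix defined before Lemma A.2, where $p'=\lfloor p/2\rfloor$. Let $A_Q$ be the off-diagonal part of $Q^TA^0Q$. Since $Q^Th=0$ and $Q^T(\operatorname{Diag}d')Q$ is diagonal, $A_Q$ is also the off-diagonal part of $Q^TAQ$.

The $(i,j)$ entry of $QA_QQ^T$ vanishes unless $i$ and $j$ lie in different matched pairs. For $i\ne j$ this event has probability at least $1-3/p\ge1/2$. On it, the entry equals

$$\tfrac14(A^0_{ij}-A^0_{i'j}-A^0_{ij'}+A^0_{i'j'}),$$

where the partners $(i',j')$ form a uniform pair of distinct indices outside $\{i,j\}$. Since $A^0$ has zero diagonal and zero row sums, the conditional mean is

$$\frac14\Big\{1+\frac2{p-2}+\frac2{(p-2)(p-3)}\Big\}A^0_{ij}.$$

Thus $A^0=s\,\mathrm E(QA_QQ^T)$ for a number $0<s\le8$. Jensen's inequality in the first argument of the overlap gives

$$\exp F^{\mathfrak S}(4A^0)\le\mathrm E\exp\{16s\langle A_Q,A_{Q'}\rangle\},$$

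where $Q'$ is an independent copy of $Q$. We may replace $Q'$ by $Q'g$ with $g$ uniform on $\mathfrak B_{p'}$, and $A_{Q'g}=(A_{Q'})^g$. Lemma A.1 therefore yields

$$F^{\mathfrak S}(4A^0)\le\max_QF^\pm(12A_Q). \tag{A.3}$$

For $S\subset[p']$, the columns of $Q$ indexed by $S$ are orthonormal and supported on $2|S|$ coordinates. Removing a diagonal does not increase $\|\cdot\|_F$ and at most doubles $\|\cdot\|_4$. Hence $a(A_Q)\le\sqrt2a(A)$, $\|A_Q\|_F\le\|A\|_F$ and $b(A_Q)\le Cb(A)$, where the norms of $A_Q$ are taken in dimension $p'\ge8$. By Step 1, the right side of (A.3) is at most $C\varepsilon^2$. $\square$

*The Proof of Theorem 2.3.* The second sample has the same law under both hypotheses and may be discarded. If $z\sim N(0,I+\kappa\Delta^g)$, then adding independent $N(0,\Sigma-\kappa^{-1}I)$ noise to $\kappa^{-1/2}z$ gives $N(0,\Sigma+\Delta^g)$. The same kernel maps $N(0,I)$ to $N(0,\Sigma)$. After replacing $\Delta$ by $\kappa\Delta$, we may therefore take $\Sigma=I$.

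Put $\Theta=\sqrt n\Delta$ and $\varepsilon=\mathcal N_\lambda(\Theta)$, and mix over uniform $g\in G$. By (F4), it suffices to prove that $\log(1+\chi^2)\le C\varepsilon^2$ for small $\varepsilon$.

**Case (B1).** Here $\|\Delta\|\le\|\Delta\|_F\le\varepsilon\sqrt\gamma\le1/2$. For $\|M\|\le1/4$, the power series of the logarithm gives

$$-\log\det(I-M)\le\operatorname{tr}M+\|M\|_F^2. \tag{A.4}$$

Let $B=\Theta^2/\sqrt p$. Since $n\|\Delta\Delta^g\|_F^2=(p/n)\langle B,B^g\rangle$, (F4), (A.4) and the Cauchy–Schwarz inequality give

$$\log(1+\chi^2)\le\tfrac12F(\Theta)+\tfrac12F(\sqrt\gamma\,B).$$

Lemma A.4 gives $\mathcal N^\pm(B)\le\varepsilon^2$. When $G=\mathfrak S_p$, we also have $h^TBh=p^{-1/2}\|\Theta h\|^2\le\varepsilon^2$. Since $B\succeq0$,

$$(Bh)_i^2\le B_{ii}\,h^TBh\le\varepsilon^4,\qquad\|Bh\|^2\le(\operatorname{tr}B)\,h^TBh\le\sqrt p\,\varepsilon^4 .$$

So $\mathcal N(B)\le\varepsilon^2$ for both groups, and Theorem 2.2 bounds both terms.

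**Case (B2).** Apply Lemma A.3 to $\Theta$. Put $R_r=7L_r/\sqrt n$ and $D=7\operatorname{Diag}d(\Delta)$. If $c_*$ is small, these four matrices have spectral norm at most $1/2$.

Let $z_0\sim N(0,I+D)$. For $r=1,2,3$, let $(z_r,z_r')$ be a centred Gaussian pair with identity marginal covariances and cross-covariance $R_r$. Take these four objects to be independent. Then

$$7^{-1/2}\Big\{z_0+\sum_{r=1}^3(z_r+z_r')\Big\}\sim N(0,I+\Delta).$$

Multiplying all seven vectors by $g^T$ changes this law to $N(0,I+\Delta^g)$. Seven independent standard normal vectors give $N(0,I)$. Observing all seven vectors can only increase $\chi^2$, so (F4) gives

$$1+\chi^2\le\mathrm E\Big[\det(I-DD^g)^{-n/2}\prod_{r=1}^3\det\{I-R_r(R_r^g)^T\}^{-n}\Big]. \tag{A.5}$$

We apply Hölder's inequality to the four factors. Lemma A.5 with $s=4n$ and $L=14L_r$, together with (A.1) and Theorem 2.2, gives

$$\log\mathrm E\det\{I-R_r(R_r^g)^T\}^{-4n}\le C\varepsilon^4 .$$

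For the diagonal factor, put $u=7d(\Theta)$ and $u'_i=u_i^2/\sqrt n$. Then $|u_i'|\le|u_i|$ and $h^Tu'\le p^{-1/2}\|u\|^2\le49\varepsilon^2$, so $\nu_\lambda(u')\le C\varepsilon$. By (A.4), the Cauchy–Schwarz inequality and Lemma A.2,

$$\log\mathrm E\det(I-DD^g)^{-2n}\le\tfrac12F^{\mathfrak S}(2u)+\tfrac12F^{\mathfrak S}(2u')\le C\varepsilon^2 .$$

Inserting these bounds in (A.5) completes the proof. $\square$

*The Proof of Theorem 2.4.* Rescale so that $\|\Sigma_1\|,\|\Sigma_2\|\le1$. We may assume that $\|\Theta\|\le\sqrt n$, since otherwise the alternative is empty. Write $K\ge1$ for the large constant in the hypotheses. Other constants may depend on $\eta$, but not on $K$.

The matrices $Y$ and $Y'$ are independent. Their common mean $\Theta_*$ is $0$ under $H_0$ and $\Theta^g$ under the alternative. Since $m\ge n/4$, we have $\operatorname{Var}\langle Y,M\rangle\le16\|M\|_F^2$ for every $M$. Expanding around the mean shows that, for a positive semidefinite operator $\mathcal A$ on symmetric matrices,

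$$\operatorname{Var}\langle Y,\mathcal AY'\rangle\le C\{\|\mathcal A\|\langle\Theta_*,\mathcal A\Theta_*\rangle+\operatorname{tr}\mathcal A^2\}. \tag{A.6}$$

Under $H_0$, (F3) gives, for $t\ge1$,

$$P\{\langle Y,M\rangle>C(\sqrt t\|M\|_F+t\|M\|/\sqrt n)\}\le e^{-t}. \tag{A.7}$$

**Test 3.** The operator representing $q$ has norm at most 1 and rank at most $r_q$. The claim follows from (A.6) and Chebyshev's inequality.

For the other two tests let $k=|S|$, with $k=1$ for the row version. Each maximum involves at most $(2p)^k$ distinct matrices. Put

$$t=k\log(2p)+\log(9/\eta)\le Ck\log p .$$

**Test 1.** Let $w^2=\langle\Theta,M\rangle\ge Kk\log p$. In both versions $\|M\|_F\le w$ and $\|M\|\le\sqrt n$. The bound in (A.7) is then at most $C(\sqrt t\,w+t)\le w^2/2$, and a union bound controls the size. Under the alternative, the term with the true $g$ has mean $w^2$ and variance at most $16w^2$. Chebyshev's inequality controls the power.

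**Test 2.** Let $w=\|W\|_F$ and $\tau=\sqrt{pk}\log p$, so that $w\ge K\tau$. The statistic $\operatorname{tr}(WYY')$ corresponds to $\mathcal AX=(WX+XW)/2$, for which $\|\mathcal A\|\le w$ and $\operatorname{tr}\mathcal A^2\le pw^2$. Under the alternative, the term with the true $g$ has mean $w^2$ and variance at most $C(w^3+pw^2)\le Cw^4/K$. This controls the power.

For the size, note that $\|W\|\le\min\{w,n\}$. Also $\tau\le w\le\sqrt k\,n$, so $n\ge\sqrt p\log p$. Consequently

$$t\le Cw,\qquad\sqrt t\le Cn,\qquad\sqrt{t/n}\,\|W\|\le\sqrt{t\|W\|}\le Cw,\qquad \sqrt{tp\log p}\le C\tau. \tag{A.8}$$

Under $H_0$, we can write $Y'=(\sqrt n/m)(UV^T+VU^T)$. Here $U$ and $V$ have columns $(x_i+y_i)/\sqrt2$ and $(x_i-y_i)/\sqrt2$, which are all independent $N(0,\Sigma_1)$ vectors.

Apply (F3) first to $V^TW$ and then, conditionally on $V$, to $U(V^TW)$. Since $\|V^TW\|_F\le\sqrt p\|V^TW\|$ and $t\le Cp\log p$, the second application multiplies each of the two norms by at most $C\sqrt{p\log p}$. Do the same with $U$ and $V$ exchanged. With probability at least $1-8e^{-t}$,

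$$\begin{aligned}\|Y'W\|_F&\le C\sqrt{p\log p/n}\,(\sqrt n\,w+\sqrt t\|W\|),\\ \|Y'W\|&\le C\sqrt{p\log p/n}\,\{w+(\sqrt n+\sqrt t)\|W\|\}.\end{aligned}$$

On this event, (A.8) gives

$$\sqrt t\|Y'W\|_F+\frac t{\sqrt n}\|Y'W\|\le C\tau\Big(w+\sqrt{\frac tn}\|W\|+\frac{\sqrt t}nw+\frac tn\|W\|\Big)\le C\tau w .$$

Now apply (A.7) conditionally on $Y'$, with $M=Y'W$. With probability at least $1-9e^{-t}$, we obtain $\operatorname{tr}(WYY')\le Cw^2/K\le w^2/2$. The same holds for each $W^g$, and a union bound finishes the proof. $\square$

*The Proof of Theorem 2.1.* Since $\|d(\Delta)\|_\infty\le a(\Delta)$, Theorem 2.4 covers every term of $\mathcal N$. This proves (I). Part (II) is Theorem 2.3 with $\lambda=1$. $\square$

*The Proof of Proposition 3.1.* Tests 1 and 3 give the upper bound. For $\lambda=1+\frac\delta4\log p$, the definition of $\Pi_1$ gives $\mathcal N_\lambda(\Delta)^2\le C_\delta\mathcal M(\Delta)$, and Theorem 2.3 applies. If $\Delta$ has $k$ nonzero rows, all three quantities in the definition of $\Pi_1$ are at most $p^{-1/4}\|\Delta\|_F\le p^{-1/4}\sqrt k\,a(\Delta)$. This proves the last claim. $\square$

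The next two proofs use the following consequence of $\|X\|_4^4\le\|X\|^2\|X\|_F^2$:

$$b(\Delta)^4\le p^{-1}\|\Delta\|^2\max_j\|\Delta e_j\|^2. \tag{A.9}$$

*The Proof of Proposition 3.2.* Let $\theta=\|\Delta\|_F$. Then $a(\Delta)^2=\theta^2/k$, and $b(\Delta)^2\le\theta^2/\sqrt{pk}$ by (A.9). For $\lambda=1+\frac18\log(p/k)$,

$$\mathcal N_\lambda(\Delta)^2\le\frac{\theta^2}k\max\{\lambda^{-1},e^{-2(\lambda-1)}\}=\frac{\theta^2}{k\lambda}.$$

Theorem 2.3 gives the lower bound. Tests 1 and 3 give the upper bound. $\square$

*The Proof of Proposition 3.3.* Let $\theta=\|\Delta\|_F$. Each column of $tH$ has squared length $\theta^2/(2l)$, so $\theta^2/p\le a(\Delta)^2\le\theta^2/l\le4\theta^2/p$. The matrix $tH$ has $r$ nonzero singular values, each with square $\theta^2/(2r)$. The longest column of $\Delta$ has squared length $\theta^2/(2k)$. Thus (A.9) gives $b(\Delta)^4\le\theta^4/(4pkr)$, and $S=\{1,\dots,k\}$ gives equality. Finally, $d(\Delta)=0$. $\square$

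*The Proof of Proposition 3.4.* Theorem 2.1(II) gives $n\mathcal N(\Delta)^2>c$. By the triangle inequality, $n\mathcal N(\Delta_j)^2>c/J^2$ for some $j$. Now apply Theorem 2.1(I). $\square$

### A.3. Technical lemmas

Throughout this section $p\ge8$.

**Lemma A.1.** *Let $K(x,y)=\log\mathrm E\exp\langle x,g\cdot y\rangle$. Then $K(x,y)\le\{F(x)+F(y)\}/2$. The function $F$ is nonnegative and convex, and $F(tx)\le t^2F(x)$ for $|t|\le1$.*

*Proof.* Let $Z$ be standard Gaussian and put $\ell_x(Z)=\mathrm E_g\exp(\langle Z,g\cdot x\rangle-\|x\|^2/2)$. Then $e^{K(x,y)}=\mathrm E\,\ell_x(Z)\ell_y(Z)$, so the first claim is the Cauchy–Schwarz inequality. Taking $y=0$ gives $F\ge0$. Jensen's inequality gives the scaling bound. For a convex combination $x=\sum_jw_jx_j$, Hölder's inequality gives

$$F(x)\le\sum_{j,k}w_jw_kK(x_j,x_k)\le\sum_jw_jF(x_j).\qquad\square$$

Let $p'=\lfloor p/2\rfloor$ and let $\sigma$ be a uniform permutation of $[p]$. The *matching matrix* $Q$ has columns $(e_{\sigma(2j-1)}-e_{\sigma(2j)})/\sqrt2$ for $j\le p'$. Its law is invariant under right multiplication by $\mathfrak B_{p'}$. Left multiplication by an independent uniform permutation matrix produces an independent copy $Q'$.

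**Lemma A.2.** *If $\lambda\ge1$ and $\nu_\lambda(v)\le1/2$, then $F^{\mathfrak S}(v)\le C\nu_\lambda(v)^2$.*

*Proof.* Write $\varepsilon=\nu_\lambda(v)$ and $v=(h^Tv)h+w$. Then $F^{\mathfrak S}(v)=(h^Tv)^2+F^{\mathfrak S}(w)$.

By symmetry, $w=s\,\mathrm E(QQ^Tw)$ with $s=(p-1)/p'\le2$. Jensen's inequality gives

$$\exp F^{\mathfrak S}(w)\le\mathrm E\exp\{s\langle Q^Tw,Q'^Tw\rangle\}.$$

By the invariance of $Q'$ and Lemma A.1, $F^{\mathfrak S}(w)\le\max_QF^\pm(y)$, where $y=\sqrt2\,Q^Tv\in\mathbb R^{p'}$.

We have $\|y\|_\infty^2\le4\lambda\varepsilon^2\le\lambda$. Use $\cosh x\le1+x^2e^{|x|}$ and $p'(p'-1)\cdots(p'-j+1)\ge(p'/e)^j$. With $\pi$ a uniform permutation of $[p']$,

$$e^{F^\pm(y)}=\mathrm E\prod_i\cosh(y_iy_{\pi(i)})\le\mathrm E\prod_i(1+e^\lambda y_i^2y_{\pi(i)}^2)\le\sum_{j\ge0}\frac1{j!}\Big(\frac{e^{\lambda+1}\|y\|^4}{p'}\Big)^j .$$

Since $\|y\|^4\le4pe^{-4(\lambda-1)}\varepsilon^4$, it follows that $F^\pm(y)\le C\varepsilon^4$. $\square$

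The next lemma combines a degeneracy ordering, as in Remark 2.2, with a reordering argument of Oswald and Zhou [19].

**Lemma A.3.** *Every symmetric $A$ can be written as $\operatorname{Diag}d(A)+\sum_{r=1}^3(L_r+L_r^T)$, where each $L_r$ is admissible, has squared row lengths at most $2a(A)^2$, and satisfies*

$$\|L_r\|_F\le\|A\|_F,\qquad b(L_r)\le Cb(A),\qquad\|L_r\|\le C\|A\|\log\log p .$$

*Proof.* Let $S_0=[p]$ and

$$S_{j+1}=\Big\{i\in S_j:\ \sum_{l\in S_j}A_{il}^2>2a(A)^2\Big\}.$$

Then $|S_{j+1}|\le|S_j|/2$, so there are at most $1+\log_2p$ nonempty layers $S_j\setminus S_{j+1}$. Order the indices so that $S_{j+1}$ precedes $S_j\setminus S_{j+1}$, and let $L=\mathcal TA$ in this order.

Whatever the order within layers, the rows of $L$ have squared length at most $2a(A)^2$. Also $LP_S=\mathcal T(AP_S)$, so (F1) gives $b(L)\le Cb(A)$.

The strictly lower block triangular part of a matrix $X$ with $q\times q$ blocks has norm at most $\lceil\log_2q\rceil\|X\|$. To see this, split the blocks into two halves, remove the off-diagonal corner, and repeat within each half. Hence the part of $L$ between different layers has norm at most $C\|A\|\log\log p$.

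Within a layer, remove the diagonal, apply (F2), list the resulting sets consecutively, and repeat within each set. The norms halve at each stage. The triangular part within the layer therefore has norm at most $4\lceil\log_2r_0\rceil\|A\|$. Thus $\|L\|\le C\|A\|\log\log p$.

Finally, partition $[p]$ into $J_1,J_2,J_3$, each of size at least $p/5$. With subscripts taken modulo 3, let

$$L_r=P_{J_r}LP_{J_r}+P_{J_r}LP_{J_{r+1}}+P_{J_{r+1}}LP_{J_r}.$$

These matrices are admissible and sum to $L$. Their row lengths and Frobenius norms are at most those of $L$. Moreover $b(L_r)\le3b(L)$ and $\|L_r\|\le3\|L\|$. $\square$

**Lemma A.4.** *For any $p\times p$ matrix $L$, the matrix $B=L^TL/\sqrt p$ satisfies*

$$\mathcal N^\pm(B)\le\max\{b(L),\ p^{-1/2}\|L\|_F\}^2 .$$

*Proof.* Let $\varepsilon$ be the maximum on the right. Then $a(B)=b(L)^2\le\varepsilon^2$ and $\|B\|\le\operatorname{tr}B\le\sqrt p\,\varepsilon^2$. The diagonal entries of $B$ lie in $[0,\varepsilon^2]$ and sum to at most $\sqrt p\,\varepsilon^2$, so $\nu(d(B))\le\varepsilon^2$. Since $0\preceq P_SB^2P_S\preceq\|B\|P_SBP_S$,

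$$b(B)^2=p^{-1/2}a(B^2)\le p^{-1/2}\|B\|\,a(B)\le\varepsilon^4.\qquad\square$$

**Lemma A.5.** *Let $L$ be admissible with squared row lengths at most $\mu$, and let $B=L^TL/\sqrt p$. Let $g$ be uniform on $\mathfrak B_p$. If $s\ge1$ and $R=L/\sqrt s$ satisfies $\|R\|\le1/2$, then*

$$\log\mathrm E\det\{I-R(R^g)^T\}^{-s}\le\tfrac12F^\pm(8e^{6\mu}B). \tag{A.10}$$

*Without any condition on $\|L\|$, we have $F^\pm(L)\le\frac12F^\pm(8e^{6\mu}B)$.*

*Proof.* The second claim follows from (A.10) by letting $s\to\infty$ with $L$ fixed.

Relabel so that $L$ is strictly lower triangular and supported on $[q]\times[q]$, where $q\le4p/5$. Write $ge_i=\epsilon_ie_{\pi(i)}$, and let $\mathcal F_i$ be generated by $(\epsilon_j,\pi(j))$ for $j\le i$. Let $r_i$ be the $i$th row of $R$, written as a column, and put $z_i=Rgr_i$. By triangularity, $z_i$ is $\mathcal F_{i-1}$-measurable.

The matrix $M=R(R^g)^T$ has norm at most $1/4$ and entries $M_{jk}=\epsilon_k(z_j)_{\pi(k)}$. Let $M^{(i)}$ be its leading $i\times i$ block, and define

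$$w_i^T=(M_{i1},\dots,M_{i,i-1})(I-M^{(i-1)})^{-1},$$

padded with zeros to length $p$. This vector is $\mathcal F_{i-1}$-measurable, and $\|w_i\|\le\frac43\|z_i\|\le\frac23\|r_i\|$.

The rows of $M$ beyond the $q$th vanish. Successive Schur complements therefore give

$$\det(I-M)=\prod_{i\le q}(1-\xi_i),\qquad\xi_i=\epsilon_i(y_i)_{\pi(i)},$$

where

$$y_i=z_i+\sum_{j<i}(w_i)_jz_j=Rg(r_i+R^Tw_i).$$

The vector $y_i$ is $\mathcal F_{i-1}$-measurable, and $\|y_i\|\le\|z_i\|+\frac14\|w_i\|\le2\|z_i\|$. Also $\|r_i+R^Tw_i\|\le\frac43\|r_i\|$. Each row of $R$ has squared length at most $\min\{1/4,\mu/s\}$, so

$$|\xi_i|\le\min\{1/3,\ 2\mu/s\}.$$

Given $\mathcal F_{i-1}$, the index $\pi(i)$ is uniform on at least $p/5$ values, and $\epsilon_i$ is an independent sign. Hence $\xi_i$ is conditionally symmetric, and $\mathrm E(\xi_i^2\mid\mathcal F_{i-1})\le20\|z_i\|^2/p$.

For $|x|\le1/3$, Taylor's formula gives

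$$\tfrac12\{(1-x)^{-2s}+(1+x)^{-2s}\}\le1+3s^2x^2e^{6s|x|}.$$

It follows that

$$\mathrm E\{(1-\xi_i)^{-2s}\mid\mathcal F_{i-1}\}\le e^{v_i},\qquad v_i=60e^{12\mu}s^2\|z_i\|^2/p .$$

The $v_i$ are predictable, so $\mathrm E\{\det(I-M)^{-2s}\exp(-\sum_iv_i)\}\le1$. Moreover,

$$\sum_iv_i=\frac{60e^{12\mu}}p\|LgL^T\|_F^2=60e^{12\mu}\langle B,B^g\rangle .$$

By the Cauchy–Schwarz inequality,

$$\mathrm E\det(I-M)^{-s}\le\Big\{\mathrm E\exp\sum_iv_i\Big\}^{1/2}\le\exp\{\tfrac12F^\pm(8e^{6\mu}B)\}.\qquad\square$$
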